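# Is the Order of a Higher Order Hidden Markov Model Identifiable?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the observations of a higher order hidden Markov model determine the order of its latent chain when the emission distributions are modeled nonparametrically. They do not, even with a known number $C\ge3$ of states, positive transition probabilities, linearly independent emissions and a transition matrix of full rank. A model of order $q$ can have the same law as one whose order is exponential in $q$. We show that the largest such order is $\Theta(C^{2q})$ for each fixed $q$, and is $C^{(2-o(1))q}$ uniformly in $q$ as $C\to\infty$. The ambiguity comes from moving noise between the emissions and the latent chain, and we classify the invertible noise matrices that can be so moved. These are the permutations for two states, a hypersurface for three states, and all matrices for four or more. For two states, we deduce identifiability of the order and the lags without a full rank assumption, under a condition that holds for translated Normal mixture emissions.

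**Some Key Words:** Higher order hidden Markov models, Identifiability, Lag selection, Markov order, Memoryless channels.

## 1 Introduction

A higher order hidden Markov model (HOHMM) explains serial dependence in observations $\{y_t\}$ by a latent sequence $\{c_t\}$ with values in $\mathcal C=\{1,\dots,C\}$. The latent sequence satisfies
$$p(c_t\mid c_{t-1},c_{t-2},\dots)=p(c_t\mid c_{t-q},\dots,c_{t-1}),$$
and given this sequence the observations are independent with $y_t\sim f_{c_t}$. A lag is *important* if the transition probabilities vary with it. The largest important lag is the *order*.

Sarkar and Dunson (2018) developed a Bayesian method that learns the order and the important lags from data. Their Lemma 1 shows that the model is nonparametrically identifiable when the transition matrix $\widetilde P$ of the $q$-tuples has full rank and the order is known. Since the order is itself a target of inference, it is natural to ask whether the second assumption can be dropped.

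A small example shows that it cannot. Consider the first order chain with the nonsingular transition matrix
$$P=\frac16\begin{pmatrix}1&1&4\\2&2&2\\3&1&2\end{pmatrix}.$$
Obtain $d_t$ from $c_t$ by exchanging states 1 and 2 with probability $\eta\in(0,1/2)$, independently over time. If $d_t=3$, then $c_t=3$. Otherwise, the odds of $c_t=1$ against $c_t=2$ given $d_{t-1},d_{t-2},\dots$ are $3:1$ if $d_{t-1}=3$, and $1:1$ if not. It follows that $\{d_t\}$ is a Markov chain of order exactly two. Attaching emissions $g_1,g_2,g_3$ to $\{d_t\}$ gives a process that is both a second order model and a full rank first order model, each with three states.

Existing identifiability results fix the order of the latent chain (Allman et al., 2009; Gassiat et al., 2016; Alexandrovich et al., 2016). In that literature, order estimation refers to the number of states (Lehéricy, 2019). Balsells-Rodas et al. (2026) treat regime switching models with several lags in the observation equation.

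A separate literature asks when a function of a Markov chain is again Markov (Burke and Rosenblatt, 1958; Holland, 1968; Spreij, 2001; Geiger and Temmel, 2014). The closest result is due to Béal et al. (2026), who improved a bound of Boyle and Petersen (2011). They showed that a Markov process with an $n$-dimensional linear representation has order at most $\binom n2$, and that this is attained. Our upper bound is an application of theirs. Their extremal examples merge $n$ states into three symbols and forbid most transitions. As hidden Markov models they have repeated emission distributions, so they leave the identifiability question unanswered.

In this article, we show that the quadratic rate persists when the two models have the same number of states, positive transitions and linearly independent emissions. We then determine which changes of the emission distributions can go undetected, whatever the orders involved.

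Section 2 states the results and Section 3 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 Equivalent Higher Order Hidden Markov Models

### 2.1 Models and Equivalence

A *chain* is a stationary Markov law $p$ of finite order with $p(w)>0$ for every finite word $w$. Its order is 0 under serial independence. For a chain of order $q\ge1$ and a context $u\in\mathcal C^{q-1}$, the *slice* $P_u$ is the matrix $\{p(c\mid au)\}_{a,c\in\mathcal C}$. After its rows and columns are permuted, $\widetilde P$ is block diagonal with blocks $P_u$. It therefore has full rank exactly when every slice does.

A *model* is a pair $(p,\mathbf f)$, where $p$ is a chain and $\mathbf f=(f_1,\dots,f_C)^{\rm T}$ consists of linearly independent probability distributions. Two models are *equivalent* if they give the same law to the observations. For a real matrix $A$ with unit row sums, write $A(\mathbf c,\mathbf d)=\prod_tA(c_t,d_t)$ for words of equal length, and
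$$(pA)(\mathbf d)=\sum_{\mathbf c}p(\mathbf c)A(\mathbf c,\mathbf d).$$
When $A$ is stochastic, $pA$ is the law of the chain seen through memoryless noise.

**Lemma 1.** *Let $(p,\mathbf f)$ and $(p',\mathbf g)$ be models, the first of order $q$.*

*(a) If they are equivalent, then $p'=pA$ for some $A$ with unit row sums.*

*(b) If $\mathbf f=A\mathbf g$, they are equivalent if and only if $p'=pA$.*

*(c) If they are equivalent, both have $C$ states, and some slice of $p$ is nonsingular, then $\mathbf f=A\mathbf g$ with $A$ invertible.*

*Parts (b) and (c) also hold with all laws restricted to $n\ge q+1$ consecutive times.*

### 2.2 How Far the Order Can Change

The ambiguity is already exponential for three states under the full rank condition.

**Theorem 1.** *For every $C\ge3$ and $q\ge9$, there is a $C$-state chain $p$ of order $q$, with $\widetilde P$ of full rank, that has the following property. Every model $(p,\mathbf f)$ is equivalent to a $C$-state model $(p',\mathbf g)$ of order at least*
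$$(C-1)^{q-3\sqrt q}.$$
*The emissions $\mathbf g$ can be taken arbitrarily close to $\mathbf f$ in total variation.*

The two models have the same likelihood for every sample, so no estimator or posterior for the order is consistent at both. The true emissions may be Normal, for instance, in which case the competing ones are Normal mixtures.

Let $Q(C,q)$ be the largest order of a $C$-state model that is equivalent to a $C$-state model of order at most $q$.

**Theorem 2.** *Let $C\ge2$ and $q\ge1$.*

*(a) There is a constant $\kappa_q>0$, depending only on $q$, such that*
$$\kappa_q\,C^{2q}\le Q(C,q)\le\binom{C^q}{2}.$$

*(b) For every $\delta>0$ there is a $C_0$ such that $Q(C,q)\ge C^{(2-\delta)q}$ for all $C\ge C_0$ and all $q$.*

The lower bound makes the latent chain carry two timers, of lengths $L$ and $L+1$, where $L$ is comparable to $C^q$. Dependence survives while they drift past each other, which takes about $L^2$ steps. Similar drift underlies slowly synchronizing automata (Béal and Senellart, 1998; Béal et al., 2026). The new difficulty is that positivity lets a timer break down at any moment. We attach signs to the states so that these breakdowns cancel exactly under the noise.

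### 2.3 Which Noise Can Be Absorbed

Suppose that the emissions are mixtures $\mathbf f=A\mathbf g$, with $A$ stochastic and invertible. By Lemma 1, the components $\mathbf g$ can serve as the emissions of an equivalent model exactly when $pA$ has finite order. We call $A$ *absorbable* if $pA$ is a chain for some chain $p$ of order at least one.

**Theorem 3.** *Let $A$ be an invertible stochastic $C\times C$ matrix.*

*(a) If $C=2$, then $A$ is absorbable if and only if it is a permutation matrix.*

*(b) If $C=3$, then $A$ is absorbable if and only if*
$$\det\begin{pmatrix}A_{21}A_{31}&A_{11}A_{31}&A_{11}A_{21}\\A_{22}A_{32}&A_{12}A_{32}&A_{12}A_{22}\\A_{23}A_{33}&A_{13}A_{33}&A_{13}A_{23}\end{pmatrix}=0.$$

*(c) If $C\ge4$, then $A$ is absorbable.*

*Whenever $A$ is absorbable, both $p$ and $pA$ can be taken to have order one.*

Thus invertible noise gives infinite order to every dependent binary chain. The proof describes the left part of a time window by the states of one model and the right part by those of the other. This reduces chains of all orders to a single covariance identity at the time where the two parts meet.

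### 2.4 Two States

For two states, the same argument removes the need to know the order. Say that $f_c$ is *reducible* if it dominates a positive multiple of the other emission distribution.

**Theorem 4.** *Let $(p,\mathbf f)$ be a two-state model of order $q\ge1$.*

*(a) Only finitely many two-state models are equivalent to it.*

*(b) Suppose that the slice at the constant context $(c,\dots,c)$ is nonsingular for each $c$ such that $f_c$ is reducible. Then every two-state model of order $q'$ that gives the same law to $q+q'+1$ consecutive observations coincides with $(p,\mathbf f)$ up to label swapping.*

Two distinct translates of a finite Normal mixture are both irreducible. For such true emissions, part (b) applies to every dependent chain, and the competing emissions are unrestricted. In general it replaces the $2^{q-1}$ determinant conditions for full rank by at most two.

### 2.5 Conditions That Limit the Ambiguity

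A model of much larger order cannot be sparse.

**Proposition 1.** *If a model with $s$ important lags is equivalent to a model of order $q$, then its order is at most $sq$.*

The full rank condition can also be repaired by extending it to principal minors.

**Proposition 2.** *Let $(p,\mathbf f)$ have $C$ states and order $q\ge1$. Suppose that the submatrix $P_u[I,I]$ is nonsingular for every nonempty $I\subseteq\mathcal C$ and every $u\in I^{q-1}$. Then every equivalent $C$-state model, of any order, coincides with it up to label swapping.*

This condition holds for Lebesgue almost every transition tensor. The chains in Theorem 1 are therefore exceptional, although the full rank condition does not detect them.

## 3 Discussion

We have shown that the usual conditions for nonparametric identifiability do not identify the order of an HOHMM, and we have found the worst case rate as the number of states grows. Lag selection with flexible emissions needs a further assumption, such as that of Proposition 2.

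Two questions remain open. For fixed $C\ge3$, the base of the exponential growth of $Q(C,q)$ in $q$ lies between $C-1$ and $C^2$, and we have not determined it. For $C=2$, we do not know whether the condition in Theorem 4(b) can be removed. The proof leaves only the case in which the segments $[f_1,f_2]$ and $[g_1,g_2]$ overlap without either containing the other.

---

# Supplementary Materials

## S.1 Proof of Lemma 1 and Some Background

By linear independence, there are bounded *dual functions* $\psi_d$ with $\int\psi_d\,dg_{d'}=1\{d=d'\}$. Replacing the last one by one minus the sum of the others, we may assume that they sum to one. Integrating the common law against $\prod_t\psi_{d_t}(y_t)$ gives (a), with $A(c,d)=\int\psi_d\,df_c$.

If $\mathbf f=A\mathbf g$, then $A$ has unit row sums, and the first model has law $\sum_{\mathbf d}(pA)(\mathbf d)\,g_{d_1}\otimes\cdots\otimes g_{d_n}$. These products are linearly independent, which gives (b).

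For (c), let $P_u$ be nonsingular. Integrate the first $q$ of $q+1$ observations against the dual functions of $\mathbf f$ for the word $au$. This shows that $\sum_cp(auc)f_c$ lies in the span of $\mathbf g$ for every $a$. Hence every $f_c$ does, and linear independence makes $A$ invertible. ∎

For a real function $Z$ on words, let $Z[v]$ be the array $\{Z(avb)\}_{a,b}$, indexed by all finite words, including the empty one. For a positive stationary law $p'$, the array $p'[v]$ has rank one exactly when
$$p'(avb)\,p'(v)=p'(av)\,p'(vb)\quad\text{for all }a,b.\tag{S.1}$$
Thus $p'$ has order at most $n$ if and only if $p'[v]$ has rank one for all $v$ of length $n$ (Holland, 1968).

We specify chains through positive weights $W$ on $\mathcal C^{q+1}$. Let $\mathcal W(\mathbf c)$ be the product of $W$ over all subwords of $q+1$ consecutive symbols. Let $\rho,l,r$ be the Perron eigenvalue and eigenvectors of the corresponding transfer matrix on $\mathcal C^q$, with $l^{\rm T}r=1$. Then
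$$p(c_{1:n})=\rho^{\,q-n}\,l(c_{1:q})\,\mathcal W(c_{1:n})\,r(c_{(n-q+1):n}),\qquad p(c\mid au)=\frac{W(auc)\,r(uc)}{\rho\,r(au)}\tag{S.2}$$
defines a chain of order at most $q$.

**Lemma S.1.** *Let $A$ have unit row sums, and let $\dagger$ be a state with $A(c,\dagger)=1\{c=\dagger\}$. Put*
$$Z(\mathbf d)=\sum_{\mathbf c}A(\mathbf c,\mathbf d)\,\mathcal W(\dagger^q\,\mathbf c\,\dagger^q).$$
*Then $(pA)[v]$ has rank at most one if and only if $Z[v]$ does.*

*Proof.* By (S.2), $(pA)(\dagger^q\mathbf d\,\dagger^q)$ is a positive constant times $\rho^{-|\mathbf d|}Z(\mathbf d)$. So $Z[v]$ is a subarray of $(pA)[v]$ with rescaled rows and columns. Conversely, if $Z[v]$ has rank at most one, so does the array
$$\sum_{|w|=|w'|=j}(pA)(\dagger^q\,w\,avb\,w'\,\dagger^q).$$
Since $p$ is mixing, this tends to $p(\dagger^q)^2(pA)(avb)$ as $j\to\infty$. ∎

We also use de Bruijn words. Over $k$ letters, there is a word of length $k^m+m-1$ that contains each word of length $m$ exactly once.

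## S.2 Proof of Theorem 1

Give states 1 and 2 the signs $\sigma=+1$ and $\sigma=-1$, and the common *visible symbol* $*$. Every other state has sign 0 and is its own visible symbol. Put $\ell=\lceil\sqrt q\rceil$ and $m=\lfloor q/\ell\rfloor-1\ge1$. A block is a word of $\ell$ visible symbols ending in $*$. The number of words made of $m$ blocks is $N=(C-1)^{(\ell-1)m}$, and
$$(\ell-1)m\ge(\ell-1)(q/\ell-2)\ge q-3\sqrt q.$$
List these words as $a_1,\dots,a_N$, in their order of appearance in a de Bruijn word over the blocks.

Time $t$ has *index* $i$ if the visible symbols ending at $t$ spell $a_i$. We *link* $t-\ell$ to $t$, and put $e_t=1$, if their indices are $i$ and $i+1$ for some $i<N$. Otherwise $e_t=0$. The value of $e_t$ depends only on the last $(m+1)\ell\le q$ visible symbols. Indices increase along links, so the links split the starred times into paths with at most $N$ vertices.

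Let $K$ be a positive nonsingular $C\times C$ matrix whose upper left $2\times2$ block consists of ones. For $C=3$, take the rows $(1,1,2)$, $(1,1,1)$ and $(2,1,1)$. For larger $C$, extend this matrix with ones off the diagonal and large entries on it. Define $p$ by (S.2) with
$$W(c_{(t-q):t})=K(c_{t-q},c_t)\left\{1+\tfrac12e_t\,\sigma(c_{t-\ell})\sigma(c_t)\right\}.$$
The second factor does not involve $c_{t-q}$. Every slice is therefore $K$ with rescaled rows and columns. Hence $p$ has order $q$ and $\widetilde P$ has full rank.

Let $A_\theta$ act as the identity on $\{3,\dots,C\}$ and by $B(c,d)=\{1+\theta\sigma(c)\sigma(d)\}/2$ on $\{1,2\}$. Then $A_\theta^{-1}=A_{1/\theta}$. We apply Lemma S.1 with $\dagger=3$.

The quantity $Z(\mathbf d)$ is a sum over the signs at the starred times, and no factor $K$ involves two signs. The sum thus splits into one factor for each path, times factors $K$ that involve no sign. Each factor, including the fact that its path is maximal, is determined by at most $n_0=N\ell+2q$ consecutive symbols of $\dagger^q\mathbf d\,\dagger^q$. Therefore $Z[v]$ has rank at most one when $|v|=n_0$, and $p'=pA_\theta$ satisfies (S.1) for these $v$ and all $\theta$.

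Take $\theta>1$ close to one. By continuity, $p'$ is positive on words of length at most $n_0+1$, and (S.1) extends positivity to all words. Unit row sums make $p'$ consistent and stationary, so it is a chain. The matrix $A_{1/\theta}$ is stochastic. Thus $\mathbf g=A_{1/\theta}\mathbf f$ consists of probability distributions, which tend to $\mathbf f$ as $\theta\downarrow1$. By Lemma 1, $(p',\mathbf g)$ is equivalent to $(p,\mathbf f)$.

Finally, let the visible symbols of $\mathbf d$ spell the de Bruijn word. They produce a path $t_1<\dots<t_N$. As a function of $(d_{t_1},d_{t_N})\in\{1,2\}^2$, the positive quantity $Z(\mathbf d)$ is a constant multiple of
$$B^{\rm T}D_1GD_2G\cdots GD_NB,\qquad G=\begin{pmatrix}3/2&1/2\\1/2&3/2\end{pmatrix}.$$
The diagonal matrix $D_i$ collects the factors $K$ at $t_i$ and, for $1<i<N$, the factor $B(\cdot,d_{t_i})$. All these matrices are nonsingular because $\theta>1$. The order of $p'$ is therefore at least $t_N-t_1=(N-1)\ell\ge N$. ∎

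## S.3 Proof of Theorem 2

### S.3.1 The Upper Bound

Theorem 5.1 of Béal et al. (2026) gives the following. If a stationary Markov law of finite order can be written as $\lambda N_{d_1}\cdots N_{d_j}\gamma$ with real $n\times n$ matrices $N_d$, then its order is at most $\binom n2$.

By Lemma 1(a), an equivalent model has $p'=pA$. This has such a representation with $n=C^q$. Take $\lambda$ to be the stationary law of the $q$-tuples, $\gamma=\mathbf 1$ and $N_d=\widetilde PD_d$, where $D_d$ is diagonal with entry $A(c_q,d)$ at $(c_1,\dots,c_q)$.

### S.3.2 The Construction

The lower bounds follow from the next lemma.

**Lemma S.2.** *Let $m,\ell,H$ be positive integers with*
$$(m+1)\ell\le q+1,\qquad 4(m+1)(2^mH+1)<C,\qquad k=\lfloor H^\ell/2\rfloor-2m\ge2.$$
*Then $Q(C,q)\ge k^{2m}$.*

We may assume that $q+1=(m+1)\ell$.

**States and noise.** An *ordinary* state consists of a color in $\{0,\dots,2m+1\}$, a flag in $\{0,1\}$, a digit in $\{1,\dots,H\}$, and signs $\xi_0,\dots,\xi_m\in\{\pm1\}$ with product one. There is also one *erasure* state for each color and flag. The remaining states are *inert*, and one of them is $\dagger$.

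The matrix $A$ keeps an ordinary state with probability $1/2$, and otherwise replaces it by the erasure state of the same color and flag. It fixes all other states. It is triangular with a positive diagonal, so it is invertible and $pA$ is positive for every chain $p$. By Lemma 1(b), it suffices to construct $p$ such that $pA$ has finite order at least $k^{2m}$.

A *block* is a string of $\ell$ non-inert symbols of one color with flags $1,0,\dots,0$. Blocks cannot overlap, and the noise preserves their positions and colors. A *window* is a string of $m+1$ adjacent blocks.

A sequence of colors is *admissible* if every step either adds one modulo $2m+2$ or repeats one of the colors $0$ and $m+1$. Put $\Gamma_1=(1,\dots,m)$ and $\Gamma_2=(m+2,\dots,2m+1)$, which we use both as words and as sets.

**Timers.** A *label* is either $0$ or a string of $\ell$ digits. Put $L=k^m+2m-1$. Choose words $w^1,w^2$ of nonzero labels, of lengths $L_1=L$ and $L_2=L+1$, from two disjoint sets of $k+2m$ labels. In each word, the first $m$ and last $m$ labels occur only once, and the middle is part of a de Bruijn word over the other $k$ labels. The padded words $0^mw^i0^m$ have the following property.

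> **(U)** Take two subwords of length $m$ of the padded words. Suppose that they share a nonzero label at some position, and have different nonzero labels at no position. Then they are the same occurrence.

Indeed, if neither contains 0, they are equal, and such a subword occurs only once. If one contains 0, each of its nonzero labels occurs only once.

A *tile of type $i$* is a subword $\tau=(\tau_0,\dots,\tau_m)$ of $0^mw^i0^m$. It *fits* the window $(B_0,\dots,B_m)$ if the colors are admissible and, for each $j$, $\tau_j=0$ exactly when the color of $B_j$ lies in $\Gamma_i$.

**Weights.** Put $\phi_j(0;B)=1$. For $h\ne0$, let $\phi_j(h;B)$ be the product of the signs $\xi_j$ over $B$ if all symbols of $B$ are ordinary and their digits spell $h$. Otherwise let it be zero. On windows, define
$$W(B_0\cdots B_m)=1+\epsilon\sum_{\tau\text{ fits}}\ \prod_{j=0}^m\phi_j(\tau_j;B_j).$$
On all other words put $W=1$. For small $\epsilon>0$ this weight is positive, and (S.2) defines $p$.

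### S.3.3 Cancellation

Call a block of the output word $\mathbf d$ *erased* if it contains an erasure symbol, and *revealed* otherwise. On a revealed block, the input equals the output.

Expand $Z(\mathbf d)$ by choosing for each window either a fitting tile or the term 1, which we regard as the *zero tile*. Each block receives labels $h^0,\dots,h^m$. Here $h^j$ comes from the window in which the block has position $j$, and is 0 if that window does not exist. For a fixed choice of tiles, the sum over inputs factors over blocks.

Consider the sum for an erased block. It vanishes if two nonzero labels differ. Otherwise let $I=\{j:h^j\neq0\}$. If $I$ is nonempty, each erasure symbol contributes the factor $\frac12\sum_\xi\prod_{j\in I}\xi_j$. This is zero unless $I=\{0,\dots,m\}$. Hence *all the labels received by an erased block must agree*, and
$$Z(\mathbf d)=\kappa(\mathbf d)\sum_{\mathbf h}\ \prod_{B\text{ erased}}z_B(h_B)\prod_{\omega\text{ window}}F_\omega(\mathbf h).\tag{S.3}$$
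In this formula:

- $\mathbf h$ assigns one label to each erased block.
- $\kappa(\mathbf d)$ is the product of the column sums of $A$ over the symbols outside erased blocks.
- $z_B(h)$ is the block sum with all labels equal to $h$. It is set to zero if $h\ne0$ and $B$ lies in fewer than $m+1$ windows.
- $F_\omega(\mathbf h)$ is a sum over the fitting tiles and the zero tile, restricted to those that agree with $\mathbf h$ on the erased blocks of $\omega$. The zero tile contributes 1. Any other tile contributes $\epsilon\prod\phi_j(\tau_j;B_j)$, the product being over the revealed blocks.

### S.3.4 The Order Is Finite

Suppose that $Z[v]$ has rank at least two. We bound $|v|$.

If a symbol at distance at least $\ell$ from both ends of $v$ lies in no block, then no window covers it. If $v$ contains $m$ adjacent revealed blocks, then the input is known there and no window reaches both sides. In either case $Z(avb)$ is a function of $a$ times a function of $b$, which is excluded. So $v$ contains adjacent blocks $B_1,\dots,B_n$, with $n\ge|v|/\ell-2$, and any $m$ consecutive ones include an erased block.

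Let $s_t$ be the restriction of $\mathbf h$ to the erased blocks among $B_{t-m+1},\dots,B_t$. For large $n$, (S.3) gives
$$Z(avb)=\alpha(a)\,T_{m+1}\cdots T_n\,\beta(b).$$
Here $T_t(s_{t-1},s_t)$ vanishes for incompatible arguments. Otherwise it is a multiple of $F_{\omega_t}$, where $\omega_t=(B_{t-m},\dots,B_t)$.

The matrix product has a nonzero $2\times2$ minor. By the Cauchy–Binet formula, there are two paths $(s_t)$ and $(\tilde s_t)$ through nonzero entries with $s_t\ne\tilde s_t$ for every $t$. At each $t$, therefore, at least one path carries a nonzero label. For each path and each $t$, fix a tile $\tau^t$, possibly zero, that contributes a nonzero term to $F_{\omega_t}$. Every $\omega_t$ is then fitted by a nonzero tile, so the colors of $B_1,\dots,B_n$ are admissible.

Suppose that $s_t\neq0$ on one path. Compare the last $m$ labels of $\tau^t$ with the first $m$ labels of $\tau^{t+1}$. They agree on the erased blocks, where they share a nonzero label. On a revealed block, each is either 0 or the revealed digit string. By (U), the two tiles are successive tiles of the same padded word. Moreover, $s_t\ne0$ whenever either of the two strings of $m$ labels contains no 0.

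Now take $t$ farther than $L+2m+2$ from both ends. Suppose that $\tau^t$ has type $i$ and that the colors of $B_{t-m+1},\dots,B_t$ avoid $\Gamma_i$. The last $m$ labels of $\tau^t$ are then nonzero. By the preceding paragraph, we can follow the tiles in both directions until a 0 appears on each side. This lays $0w^i0$ on the blocks. Thus the maximal run of colors outside $\Gamma_i$ that contains these blocks has length exactly $L_i$.

We use this in two ways. If the $m$ blocks have the constant color $0$ or $m+1$, it applies to whichever path is nonzero. So constant runs away from the ends have length at most $L+1$. If their colors spell $\Gamma_1$, the nonzero path must use a tile of type 2, and if they spell $\Gamma_2$, a tile of type 1. Away from the ends, the colors therefore read
$$\cdots\Gamma_2\;0^{i_r}\;\Gamma_1\;(m+1)^{j_r}\;\Gamma_2\;0^{i_{r+1}}\;\Gamma_1\cdots,$$
where exponents denote repetition and
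$$i_r+m+j_r=L+1,\qquad j_r+m+i_{r+1}=L.$$
Hence $i_{r+1}=i_r-1$. There are at most $L$ such turns, each of $O(L)$ blocks, so $n=O(L^2)$. By Lemma S.1, $pA$ has finite order.

### S.3.5 The Order Is Large

Let $\mathbf d$ consist of blocks of erasure symbols, with colors given by the concatenation
$$\Gamma_2\prod_{r=1}^{L-m}\left\{0^{L+1-m-r}\;\Gamma_1\;(m+1)^r\;\Gamma_2\right\}.$$
The run between two successive copies of $\Gamma_i$ has length $L_i$. There are $M=2(L-m)-1$ such runs in total. Number them from left to right. Their types alternate, and two of them overlap exactly when their numbers are consecutive.

A labeling contributes to (S.3) exactly when it vanishes on the first and last $m$ blocks and every window reads a fitting tile or the zero tile. By (U), these labelings are obtained by selecting runs, no two consecutive, and writing the appropriate $w^i$ on each. Relative to the zero labeling, run $j$ contributes a factor $\zeta_j>0$.

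Let $\Phi(i,j)$ be the sum of $\prod_{s\in S}\zeta_s$ over the subsets $S\subseteq\{i,\dots,j\}$ with no two consecutive elements. Then $Z(\mathbf d)$ is a positive multiple of $\Phi(1,M)$.

Replacing the first symbol of $\mathbf d$ by $\dagger$ destroys the first block. This forbids run 1 and otherwise changes only a positive constant factor. Replacing the last symbol likewise forbids run $M$. The resulting $2\times2$ minor is a positive multiple of
$$\Delta_M=\Phi(1,M)\Phi(2,M-1)-\Phi(2,M)\Phi(1,M-1).$$
The recursion $\Phi(i,j)=\Phi(i,j-1)+\zeta_j\Phi(i,j-2)$ gives $\Delta_j=-\zeta_j\Delta_{j-1}$, and $\Delta_2=-\zeta_1\zeta_2$. Thus $\Delta_M\ne0$, and the order of $pA$ is at least
$$|\mathbf d|-1\ge(L-m)(L+m+1)\ge k^{2m}.$$
This proves Lemma S.2.

### S.3.6 Choice of Parameters

Take $H$ as large as Lemma S.2 allows. For fixed $m$, it grows linearly in $C$.

For (a), take $m=q$ and $\ell=1$. This gives the bound for large $C$. Since $Q(C,q)\ge1$, decreasing $\kappa_q$ covers the remaining values.

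For (b), assume $\delta<1$. Fix $m$ with $m/(m+1)>1-\delta/8$, and let $\ell=\lfloor(q+1)/(m+1)\rfloor$. Then $m\ell\ge(1-\delta/4)q$ for all $q\ge q_0(\delta)$. For large $C$, uniformly in $\ell\geq 1$,
$$k\ge(H/4)^\ell\ge C^{(1-\delta/4)\ell}.$$
Hence $k^{2m}\ge C^{(2-\delta)q}$. Part (a) covers the finitely many $q<q_0$. ∎

## S.4 Proofs of Theorems 3 and 4

### S.4.1 Joining the Two Models

Let $p$ and $p'=pA$ be chains of orders $q\ge1$ and $q'$, with $A$ invertible. Then $q'\ge1$, since otherwise $p=p'A^{-1}$ would be a product law. Choose contexts $u$ and $v$, of lengths $q-1$ and $q'-1$, whose slices in $p$ and $p'$ have rank at least two. For single states $a,b,c,d$, define
$$J(a,c,b)=\sum_{|w|=q'}p(auc\,w)A(w,vb),\qquad J'(a,d,b)=\sum_cJ(a,c,b)A(c,d).$$
Equivalently, $J'(a,d,b)=\sum_{|w|=q}p'(w\,dvb)A^{-1}(w,au)$. The two Markov properties give
$$J(a,c,b)=p(auc)\,V(c,b),\qquad J'(a,d,b)=\Lambda(a,d)\,p'(b\mid dv),\tag{S.4}$$
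where
$$V(c,b)=\sum_wp(w\mid uc)A(w,vb),\qquad\Lambda(a,d)=\sum_wp'(w\,dv)A^{-1}(w,au).$$
The relation $p'=pA$ has been used only on words of length $q+q'+1$.

### S.4.2 Proof of Theorem 3

For a positive distribution $\mu$, give $(c,d)$ the law $\mu(c)A(c,d)$. We claim that $A$ is absorbable if and only if, for some such $\mu$ and some nonconstant functions $h,k$,
$$\operatorname{cov}\{h(c),k(c)\mid d\}=0\quad\text{for every }d.\tag{S.5}$$

Suppose that $A$ is absorbable. It is nonnegative and has no zero column, so $V>0$. Choose $a_0,b_0$ such that $h(c)=p(a_0uc)/p(uc)$ and $k'(d)=p'(b_0\mid dv)$ are nonconstant. Put
$$\mu(c)\propto\sum_{a,b}J(a,c,b),\qquad k(c)=V(c,b_0)\Big/\sum_bV(c,b).$$
By the first identity in (S.4), the quantities $\sum_bJ(a_0,c,b)$, $\sum_aJ(a,c,b_0)$ and $J(a_0,c,b_0)$ equal $\mu h$, $\mu k$ and $\mu hk$, up to the normalizing constant of $\mu$. The second identity then gives $E(k\mid d)=k'(d)$ and $E(hk\mid d)=k'(d)E(h\mid d)$. So $k$ is nonconstant and (S.5) holds.

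Conversely, assume (S.5) and center $h,k$ under $\mu$. For small $\epsilon>0$,
$$p(c_{1:n})=\prod_{t=1}^n\mu(c_t)\prod_{t=1}^{n-1}\{1+\epsilon\,k(c_t)h(c_{t+1})\}$$
is a chain of order one. When the second product is expanded, each time carries one of $1,h,k,hk$. By (S.5), $pA$ has the same form, with $\mu A$, $E(h\mid d)$ and $E(k\mid d)$ in place of $\mu,h,k$. This proves the claim and the last statement of the theorem.

Condition (S.5) can be written as
$$\sum_{c<c'}A_{cd}A_{c'd}\,x_{cc'}=0,\qquad x_{cc'}=\mu(c)\mu(c')\{h(c)-h(c')\}\{k(c)-k(c')\}.$$

*Two states.* Here $x_{12}\ne0$. The condition says that every column of $A$ contains a zero, that is, $A$ is a permutation matrix.

*Three states.* Each of $h,k$ is tied on at most one pair, so $x\ne0$ and the determinant must vanish. Conversely, every nonzero vector is proportional to some such $x$. Varying $\mu$ rescales the three coordinates in arbitrary positive ratios, so only their signs matter. The cyclic differences of $h$ and $k$ are arbitrary nonzero triples with sum zero. Consider the coordinatewise products of $(1,1,-2)$ with itself, of $(2,-1,-1)$ with $(1,-2,1)$, and of $(1,-1,0)$ with each of $(1,-1,0)$, $(1,1,-2)$ and $(1,0,-1)$. These give all nonzero sign patterns, up to permutation and overall sign.

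*Four or more states.* We use the argument of Hopf (1940). Fix $\mu$. The covariances in (S.5) form a symmetric bilinear map $\beta$ into $\mathbb R^C$, defined on the $(C-1)$-dimensional space of functions modulo constants. Suppose that $\beta(h,k)\ne0$ for all nonzero $h,k$.

Normalizing the vector of variances $\beta(h,h)$ to have sum one defines a continuous map from $\mathbb{RP}^{C-2}$ to a simplex of dimension $C-1$. It is injective, because $\beta(h,h)=\lambda^2\beta(k,k)$ implies $\beta(h+\lambda k,h-\lambda k)=0$. But $\mathbb{RP}^n$ does not embed in $\mathbb R^{n+1}$ for $n\ge2$ (Hopf, 1940). Hence (S.5) has a solution. ∎

### S.4.3 Proof of Theorem 4

A binary chain of order $q\geq1$ has a nonsingular slice. By Lemma 1, a competing model satisfies $\mathbf f=A\mathbf g$ with $A$ invertible, and $p'=pA$ on words of length $q+q'+1$. With the nonsingular matrix $U=\{p(auc)\}_{a,c}$, (S.4) reads
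$$U\operatorname{diag}\{A(\cdot,d)\}\,V=\Lambda(\cdot,d)\,p'(\cdot\mid dv),\qquad d=1,2.\tag{S.6}$$

Suppose that both matrices in (S.6) are nonzero. The row space of $V$ then contains the two independent vectors $p'(\cdot\mid dv)$, so $V$ is nonsingular. The right side has rank one, so each column of $A$ has just one nonzero entry. Thus $A$ is a permutation matrix. This conclusion holds in particular if $V>0$, or if $\Lambda$ has a positive row.

For (b), write $g_d=(1-t_d)f_1+t_df_2$, labeled so that $t_1<t_2$. The rows of $A^{-1}$ are $(1-t_d,t_d)$. The one-dimensional marginal shows that $p(2)$ lies in both $(0,1)$ and $(t_1,t_2)$. There are three cases.

1. If $[0,1]\subseteq[t_1,t_2]$, then $A\ge0$, so $V>0$.
2. If $[t_1,t_2]\subseteq[0,1]$, then $A^{-1}\ge0$, so $\Lambda>0$.
3. Otherwise, by symmetry, we may assume $0<t_1<1<t_2$. Then $g_2\ge0$ gives $f_2\ge(1-1/t_2)f_1$, so $f_2$ is reducible. By hypothesis we may take $u=(2,\dots,2)$. The second column of $A^{-1}$ is positive, so $\Lambda(2,\cdot)>0$.

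In every case $A$ is a permutation matrix, which proves (b).

For (a), let $E$ be the set of invertible $A$ with unit row sums such that $pA$ is a chain. By Section S.3.1, these chains have order at most $n_0=\binom{2^q}{2}$. So $E$ is defined by positivity on words of length at most $n_0+1$ and by the polynomial identities (S.1) with $|v|=n_0$. Finitely many of these identities suffice, by Hilbert's basis theorem. Hence $E$ is semialgebraic.

Fix $A_0\in E$, and apply (S.6) to the chains $pA_0$ and $pA$, which are related by $A_0^{-1}A$. If $A\in E$ is close to $A_0$, this matrix is close to the identity. Then $V>0$ for each of the finitely many possible contexts $v$. So $A_0^{-1}A$ is a permutation matrix, and must be the identity. Thus $E$ is discrete, and a discrete semialgebraic set is finite. ∎

## S.5 Proofs of Propositions 1 and 2

**Proposition 1.** Let $(p,\mathbf f)$ have order $q$, and let $(p',\mathbf g)$ be equivalent to it. If $q=0$, then $p'$ is a product law by Lemma 1(a). Otherwise, it suffices to show that whenever $j>q$ is important for $p'$, so is one of $j-q,\dots,j-1$.

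Suppose not. Take two long histories $au$ and $\tilde au$, with $|u|=q$, that differ only at lag $j$ and give different transition probabilities under $p'$. During the $q$ steps after $a$ or $\tilde a$, the differing symbol occupies the unimportant lags $j-q,\dots,j-1$. So the next $q$ observations have the same conditional law given $a$ as given $\tilde a$.

Each conditional law of the whole future is obtained by integrating the past observations against dual functions of $\mathbf g$ and normalizing. In terms of the first model, it therefore has the form
$$\sum_{c_{1:q}}\lambda(c_{1:q})\,\mathrm{Law}(y_1,y_2,\dots\mid c_{1:q})$$
with real coefficients $\lambda$. By linear independence of $\mathbf f$, the law of the first $q$ observations determines $\lambda$. The two futures thus have the same law. By linear independence of $\mathbf g$, so do the future states of $p'$, which is a contradiction. ∎

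**Proposition 2.** By Lemma 1, $\mathbf f=A\mathbf g$ and $p'=pA$ with $A$ invertible. Let $I$ be the support of column $d$ of $A$, and let $n$ be the order of $p'$. The array $p'(a\,d^n\,b)$, indexed by $a,b\in\mathcal C^q$, has rank one. Applying $A^{-1}$ to every coordinate of $a$ and $b$, so does
$$\sum_{\mathbf c\in I^n}p(a\,\mathbf c\,b)\,A(\mathbf c,d^n).$$
Its restriction to $a,b\in I^q$ equals $\operatorname{diag}\{p(a)\}(TD)^nT^q$. Here $T$ and $D$ are the restrictions to $I^q$ of $\widetilde P$ and of the matrix $D_d$ in Section S.3.1. Both are nonsingular, the first by hypothesis. Hence $|I|=1$ for every $d$, and $A$ is a permutation matrix. ∎
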